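\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}

\title{Maximal object shape on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The object shape is a ratio of two moments of distances that quantifies the symmetry of a distribution on a metric space. In $\mathbb{R}^p$ it never exceeds $p/(p+1)$. We ask which $p$-dimensional Riemannian manifolds obey the same bound for distributions supported in small balls. The answer is governed by a new curvature invariant. Where the invariant is positive, the bound holds with no error term and only equilateral configurations attain it. Where it is negative, the bound fails at every scale. The invariant is the least eigenvalue of the curvature operator of the second kind when $p \le 3$, and can be larger in every higher dimension. Positive sectional curvature is not enough, as the bound fails in Kendall's shape space. Finally, a closed manifold admits a metric obeying the bound if and only if it is diffeomorphic to a flat manifold or to a spherical space form.
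\end{abstract}

\section{Introduction}

Directions, rotations, landmark shapes and covariance matrices are among the most common kinds of object data, and each is naturally a point of a Riemannian manifold. A statistic built from distances can be computed for all of them, but interpreting it requires knowing which values it can take. For concentrated data one tends to borrow this range from the tangent space.

This work examines whether that is legitimate for the \textit{object shape} of \cite{virta}. For a distribution $P$ on a metric space $(\mathcal{X}, d)$ and independent $X_1, X_2, X_3 \sim P$, this is
\begin{align*}
O(P) = \frac{E\{d(X_1,X_2)^2 d(X_1,X_3)^2\}}{E\{d(X_1,X_2)^4\}} \in [1/2, 1].
\end{align*}
Virta reads $O(P)$ as a continuous version of dimension and shows that its maximum over the elliptical distributions in $\mathbb{R}^p$ is $p/(p+1)$. By \eqref{eq:flat} below, no other distribution in $\mathbb{R}^p$ does better. We call the inequality $O(P) \le p/(p+1)$ the \textit{flat bound} and ask: on which $p$-dimensional manifolds do all sufficiently concentrated distributions satisfy it? Our answer has three parts.

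\begin{itemize}
\item[(i)] The deciding quantity is a function $\gamma$ of the curvature tensor, which we call the \textit{shape curvature}. The flat bound holds near points where $\gamma > 0$ and fails near points where $\gamma < 0$. We also find the largest object shape in a ball of radius $r$ up to $o(r^2)$. When $\gamma$ vanishes identically, the bound can either hold or fail.
\item[(ii)] The shape curvature lies between the least eigenvalue of the curvature operator of the second kind and the least complex sectional curvature. It coincides with the former precisely in dimensions two and three.
\item[(iii)] A locally symmetric space obeys the flat bound in small balls if and only if it has constant non-negative curvature. A closed manifold that obeys it is flat or diffeomorphic to a spherical space form.
\end{itemize}

The Euclidean maximizers of $O(P)$ are the weighted spherical $2$-designs \citep{dgs}. \cite{dlm} found the same family as the minimizers of the closely related interaction energy with potential $|x|^4/4 - |x|^2/2$. This family is infinite-dimensional, and curvature breaks the tie among its members. Other distance-based quantities are known to detect other curvatures. Local distance distributions detect scalar curvature \citep{mn}, and four-point inequalities detect the sign of sectional curvature, see \cite{lpz}. The effect of curvature on Fr\'echet means of concentrated data was computed by \cite{pennec}, whose expansion of the distance we use.

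The curvature operator of the second kind comes from a different literature \citep{bk}. \cite{nishikawa} conjectured a classification of the closed manifolds on which it is positive or non-negative. This was proved, under weaker hypotheses, by \cite{cgt} and \cite{li}, see \cite{npw} and \cite{cw} for refinements. We know of no earlier link between this operator and an inequality for distances, and of no earlier study of the effect of curvature on the object shape.

The main difficulty is to obtain the flat bound exactly. A Taylor expansion with an additive error cannot do so, because its curvature term tends to zero as $P$ approaches a regular simplex. We show that the entire remainder tends to zero at the same rate.

\section{Main result}

We work throughout in the following setting.

\begin{assumption}\label{assu}
$\mathcal{X}$ is a connected smooth Riemannian manifold without boundary, of dimension $p \ge 2$, and $d$ is its Riemannian distance. All distributions have bounded support and are not point masses.
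\end{assumption}

For $\mu \in \mathcal{X}$, let $O^*(\mu, r)$ be the supremum of $O(P)$ over the distributions supported in the closed ball of radius $r$ about $\mu$. We say that $\mathcal{X}$ \textit{obeys the flat bound} if for every $\mu$ there is $r > 0$ with $O^*(\mu, r) \le p/(p+1)$. Euclidean and Frobenius norms are both written $|\cdot|$.

Consider first $\mathcal{X} = \mathbb{R}^p$. After a translation and a dilation, $P$ is the law of a \textit{standardized} vector $Z$, meaning that $E(Z) = 0$ and $E|Z|^2 = 1$. Put $\delta_1 = |E(ZZ\T) - I_p/p|^2$ and $\delta_2 = \var(|Z|^2)$. The numerator of $O(P)$ is $4 + \delta_2$ and its denominator is $4 + 4/p + 4\delta_1 + 2\delta_2$, so that
\begin{align}\label{eq:flat}
\frac{p}{p+1} - O(P) = \frac{4p\delta_1 + (p-1)\delta_2}{(p+1)(4 + 4/p + 4\delta_1 + 2\delta_2)}.
\end{align}
The flat bound therefore holds, with equality if and only if $Z$ is a \textit{design}. By this we mean a random vector $X$ with
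\begin{align*}
|X| = 1, \qquad E(X) = 0, \qquad E(XX\T) = I_p/p.
\end{align*}

For any bounded random vector $X$, let $\Xi = \Xi(X)$ be the residual of the entrywise least squares regression of $XX\T$ on $X$, with an intercept. For a design, $\Xi$ is a random traceless symmetric matrix. It vanishes when $X$ is uniform on the vertices of a regular simplex.

Now identify the tangent space of $\mathcal{X}$ at $\mu$ with $\mathbb{R}^p$. Let $R$ be the curvature tensor, signed so that $R(x,y,y,x)$ is the sectional curvature for orthonormal $x, y$. For symmetric matrices $A, B$, set
\begin{align*}
Q(A,B) = -\sum_{i,j,k,l} R_{ijkl} A_{il} B_{jk}, \qquad Q(A) = Q(A,A).
\end{align*}
The restriction of $Q$ to traceless matrices is the \textit{curvature operator of the second kind}. We define the shape curvature $\gamma$ and a companion quantity $\Gamma$ as
\begin{align*}
\gamma(\mu) = \inf \frac{E\{Q(\Xi)\}}{E|\Xi|^2}, \qquad \Gamma(\mu) = \sup\,[-E\{Q(\Xi)\}].
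\end{align*}
The infimum is over the designs with $E|\Xi|^2 > 0$ and the supremum is over all designs. The simplex shows that $\Gamma \ge 0$, and clearly $\Gamma > 0$ if and only if $\gamma < 0$.

\begin{theorem}\label{theo:main}
Under Assumption \ref{assu}, for every $\mu \in \mathcal{X}$ and as $r \to 0$,
\begin{align}\label{eq:main}
O^*(\mu, r) = \frac{p}{p+1} + \frac{p\,\Gamma(\mu)}{3(p+1)^2}\, r^2 + o(r^2).
\end{align}
In addition,
\begin{itemize}
\item[(i)] If $\gamma(\mu) < 0$, then $O^*(\mu,r) > p/(p+1)$ for every $r > 0$.
\item[(ii)] If $\gamma(\mu) > 0$, then $O^*(\mu,r) = p/(p+1)$ for all small enough $r$, and the maximizers are exactly the uniform distributions on $p+1$ equidistant points of the ball.
\end{itemize}
\end{theorem}

In particular, $\gamma(\mu) \ge 0$ if and only if the flat bound holds at $\mu$ up to $o(r^2)$. Part (ii) also shows that the Euclidean optimality of the uniform distribution on a sphere is destroyed by any positive amount of shape curvature.

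We next locate $\gamma$ among the classical curvatures. Let $\lambda(\mu)$ be the minimum of $Q(A)$ over the traceless symmetric $A$ with $|A| = 1$. Let $K_{\mathbb{C}}(\mu)$ be the least complex sectional curvature, that is, the minimum of $R(z,w,\bar w,\bar z)$ over the Hermitian orthonormal $z, w \in \mathbb{C}^p$. It is at most the least sectional curvature.

\begin{theorem}\label{theo:compare}
At every point, $\lambda \le \gamma \le K_{\mathbb{C}}$. In addition,
\begin{itemize}
\item[(i)] If $p \le 3$, then $\gamma = \lambda$.
\item[(ii)] For every $p \ge 4$, some $p$-dimensional manifold has a point where $\lambda < 0 < \gamma$.
\end{itemize}
\end{theorem}

For a surface, $\gamma$ is thus the Gaussian curvature. For $p = 3$, Theorems \ref{theo:main} and \ref{theo:compare} characterize non-negativity of the curvature operator of the second kind in terms of distances alone.

The sample object shape is $O(P_n)$ for an empirical distribution $P_n$. Hence, when $\gamma(\mu) > 0$, the flat bound holds for samples of every size from a small ball about $\mu$. When $\gamma(\mu) < 0$, the consistency of $O(P_n)$ shows that every ball about $\mu$ contains samples that violate it.

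\section{Example scenarios}

\subsection{Introduction}

We now apply Theorem \ref{theo:main} to several standard sample spaces and to one borderline example. It is not enough to try the obvious designs. If $X$ and $-X$ have the same law, then $\Xi = XX\T - I_p/p$ and $E\{Q(\Xi)\} = -Q(I_p/p) = \mathrm{Scal}/p^2$, so that only the scalar curvature is visible. The violations we find on positively curved spaces all come from skewed designs.

\subsection{Constant curvature}

Directional data, axial data and rotations of $\mathbb{R}^3$ live on spaces of constant positive curvature. Hyperbolic space is their negatively curved counterpart.

\begin{theorem}\label{theo:constant}
Let $\mathcal{X}$ have constant sectional curvature $K$. Then $\gamma = K$. If $K \ge 0$, then $\mathcal{X}$ obeys the flat bound. If $K < 0$, then
\begin{align*}
O^*(\mu,r) = \frac{p}{p+1} + \frac{(p-1)|K|}{3(p+1)^2}\, r^2 + o(r^2).
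\end{align*}
\end{theorem}

The restriction to small balls is needed, since the whole sphere $\mathbb{S}^p$ contains $p+2$ equidistant points, whose object shape is $(p+1)/(p+2)$.

\subsection{Planar landmark shapes}

The shapes of $k$ landmarks in the plane form the complex projective space $\mathbb{CP}^{k-2}$ with holomorphic sectional curvature $4$ \citep{kendall}. Its dimension is $p = 2k-4$ and its sectional curvatures lie in $[1,4]$. For $k = 3$ it is a round sphere and obeys the flat bound. One more landmark changes this.

\begin{theorem}\label{theo:kendall}
In Kendall's shape space with $k \ge 4$ landmarks, $\gamma = -2$ and
\begin{align*}
O^*(\mu,r) = \frac{p}{p+1} + \frac{p-2}{3(p+1)^2}\, r^2 + o(r^2).
\end{align*}
\end{theorem}

The coefficient is attained by placing an equilateral triangle in each of $k-2$ orthogonal complex lines of the tangent space. For $k = 4$ this gives six quadrilaterals with object shape $4/5 + 2r^2/75 + o(r^2)$.

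\subsection{Products and symmetric spaces}

The previous example is an instance of a general obstruction.

\begin{theorem}\label{theo:special}
Assume that $R \ne 0$ at $\mu$. Then $\gamma(\mu) < 0$ whenever a neighborhood of $\mu$ is
\begin{itemize}
\item[(i)] a Riemannian product of two manifolds of positive dimension,
\item[(ii)] K\"ahler of complex dimension at least two, or
\item[(iii)] locally symmetric, but not of constant positive curvature.
\end{itemize}
\end{theorem}

Thus the flat bound fails for a pair of directions in $\mathbb{S}^2$, although it holds for each direction separately. It also fails for positive definite matrices of order at least two under the affine invariant metric, the setting of the simulation study in \cite{virta}.

\subsection{A borderline case}

Flat manifolds have $\gamma = 0$ and obey the flat bound. Nevertheless, the hypothesis of Theorem \ref{theo:main}(ii) cannot be weakened to $\gamma \ge 0$ everywhere.

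\begin{theorem}\label{theo:border}
Let $f : J \to (0,1)$ solve $f' = (1 - f^{1/2})^{1/2}$ on an open interval $J$, and equip $J \times \mathbb{S}^2$ with the metric $dt^2 + f(t)^2 g_{\mathbb{S}^2}$. Then $\gamma = 0$ everywhere, but $O^*(\mu,r) > 3/4$ for every $\mu$ and $r > 0$.
\end{theorem}

The violation constructed in the proof is of order $r^3$ and comes from the derivative of the curvature tensor.

\section{Sphere theorem}

Although the flat bound concerns arbitrarily small balls, it restricts the topology of the whole sample space. Recall that a spherical space form is a quotient of a round sphere by a finite group of isometries acting freely.

\begin{theorem}\label{theo:sphere}
Let $\mathcal{X}$ be compact. If it obeys the flat bound, or more generally if $\gamma \ge 0$ everywhere, then it is flat or diffeomorphic to a spherical space form. Consequently, a closed connected manifold of dimension $p \ge 2$ admits a metric obeying the flat bound if and only if it admits one of constant non-negative curvature.
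\end{theorem}

The analytic input is the Ricci flow classification of \cite{hamilton} and \cite{bs}, and the reduction to it follows the route taken by \cite{li} for the curvature operator of the second kind. What is new is that an inequality for the object shape supplies the necessary curvature conditions.

\section{Discussion}

Three questions are left open. First, the radius in Theorem \ref{theo:main}(ii) comes from a compactness argument, and an explicit value would be needed to apply the bound to a given dataset. Second, we have no closed formula for $\gamma$ when $p \ge 4$, and Theorem \ref{theo:compare}(ii) rules out the natural candidate. Third, we do not determine which metrics obey the flat bound exactly when $\gamma$ is non-negative but vanishes somewhere. The example in Theorem \ref{theo:border} is three-dimensional, and we do not know whether every surface of non-negative curvature obeys the bound.

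\appendix

\section{Proofs of theoretical results}

Let $\mathbb{B}$ be the closed unit ball of $\mathbb{R}^p$ and write $\|F\| = (E|F|^2)^{1/2}$. Given a bounded random vector $X$, let $\Pi$ be the orthogonal projection onto the affine functions of $X$, and put $F^\perp = F - \Pi F$. Thus $\Xi = (XX\T)^\perp$, and we set $s = \|\Xi\|$. Translating $X$ does not change $\Xi$, and multiplying $X$ by $\sigma$ multiplies $\Xi$ by $\sigma^2$. We call $X$ \textit{well conditioned} if the eigenvalues of its covariance matrix are positive and their ratios are at most $4$.

For such $X$, let $f_1, \ldots, f_p$ be an orthonormal basis of the centered affine functions, let $L(x,y) = \sum_i f_i(x) f_i(y)$, and let $Y$ be an independent copy of $X$. For a continuous kernel $k$, define
\begin{align*}
T(k) = E\{k(X,X)\} - E[k(X,Y)\{1 + L(X,Y)\}].
\end{align*}
On product kernels this linear functional is
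\begin{align}\label{eq:product}
T\{f(x)g(y)\} = E(f^\perp g^\perp).
\end{align}
In particular, it annihilates kernels that are affine in one variable.

Our first lemma combines the double centering of classical multidimensional scaling with the familiar comparison of the trace and the Frobenius norm.

\begin{lemma}\label{lem:identity}
Let $D$ be the square of a continuous metric on $\mathbb{B}$, and let $X \in \mathbb{B}$ be well conditioned with law $P$. Put $u(x) = E\{D(x,Y)\}$, $m = E\{u(X)\}$, $v = \var\{u(X)\}$ and $\tau = T(-D/2)$. Then, in this metric,
\begin{align}\label{eq:identity}
(p+1) E\{D(X,Y)^2\} \left\{ O(P) - \frac{p}{p+1} \right\} = 4m\tau - 4\tau^2 - 4pw - (p-1)v,
\end{align}
where $w = \| b - (m/2 - \tau) L/p \|^2$ and $b(x,y) = -\{D(x,y) - u(x) - u(y) + m\}/2$.
\end{lemma}

\begin{proof}
The kernel $b$ has mean zero in each variable. Hence the numerator of $O(P)$ is $m^2 + v$ and its denominator is $m^2 + 2v + 4\|b\|^2$. The left-hand side of \eqref{eq:identity} is therefore $m^2 - 4p\|b\|^2 - (p-1)v$. Since $E\{b(X,X)\} = m/2$ and $T(b) = \tau$, we have $E(bL) = m/2 - \tau$. As $\|L\|^2 = p$, it follows that $\|b\|^2 = (m/2 - \tau)^2/p + w$, giving the claim.
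\end{proof}

The next lemma says that the residuals of quadratics control those of all smooth functions. Its proof borrows the standard use of Duhamel's formula and Fourier inversion in commutator estimates. Below, $N = 2p+5$ and the $C^N$-norms are taken over $2\mathbb{B}$ or $2\mathbb{B} \times 2\mathbb{B}$.

\begin{lemma}\label{lem:residual}
There is a constant $C$, depending only on $p$, such that for all well conditioned $X \in \mathbb{B}$, smooth functions $f$ and smooth kernels $k$,
\begin{align*}
\|f^\perp\| \le C \|f\|_{C^N}\, s, \qquad |T(k)| \le C \|k\|_{C^N}\, s^2.
\end{align*}
\end{lemma}

\begin{proof}
Fix $\xi \in \mathbb{R}^p$, let $h_t = \exp(it\xi\T X)$, and write $\Pi h_t = \alpha_t + \beta_t\T X$. We have $\var(\beta_t\T X) \le \var(h_t) \le t^2 \var(\xi\T X)$, so $|\beta_t| \le 2t|\xi|$ for $t \ge 0$. The operator $Hg = \{(\xi\T X) g\}^\perp$ is bounded and self-adjoint on the orthogonal complement of the affine functions, and
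\begin{align*}
\frac{d}{dt} h_t^\perp = i H h_t^\perp + i \xi\T \Xi \beta_t, \qquad h_0^\perp = 0.
\end{align*}
As $e^{itH}$ is unitary, Duhamel's formula gives
\begin{align*}
\|h_1^\perp\| \le \int_0^1 \|\xi\T \Xi \beta_t\| \, dt \le |\xi|^2 s.
\end{align*}
Multiply $f$ and $k$ by fixed smooth cutoffs that equal one on $\mathbb{B}$ and $\mathbb{B}^2$ and are supported inside the doubled sets. Fourier inversion and \eqref{eq:product} then bound $\|f^\perp\|$ and $|T(k)|$ by constant multiples of
\begin{align*}
s \int |\hat f(\xi)|\, |\xi|^2 \, d\xi \quad \mbox{and} \quad s^2 \iint |\hat k(\xi,\eta)|\, |\xi|^2 |\eta|^2 \, d\xi \, d\eta.
\end{align*}
Both integrals are controlled by the $C^N$-norms because $N > 2p+4$.
\end{proof}

The definition of $\gamma$ involves only exact designs. We next extend it to approximate ones, uniformly in the size of $s$.

\begin{lemma}\label{lem:correct}
Let $Z_n$ be standardized random vectors, each of them bounded, for which $\delta_1, \delta_2 \to 0$, $s > 0$ and $\|\tr \Xi\| = o(s)$. Then $\liminf E\{Q(\Xi)\}/s^2 \ge \gamma$.
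\end{lemma}

\begin{proof}
We pass to subsequences freely and mostly omit the index $n$. It suffices to turn $Z$ into a design while changing $\Xi$ by $o(s)$ in $L^2$ and the underlying probability measure by a uniform factor $1 + o(1)$.

Suppose that $Z'$ is a unit random vector on the same probability space, with covariance at least $I_p/(2p)$ and projection $\Pi'$. An affine function of $Z'$ with norm one has slope at most $\sqrt{2p}$. Since $\Pi$ and $\Pi'$ have the same finite rank, $\|\Pi - \Pi'\|_{\mathrm{op}} = \|(1-\Pi)\Pi'\|_{\mathrm{op}} \le \sqrt{2p}\, \|(Z' - Z)^\perp\|$. Consequently,
\begin{align}\label{eq:perturb}
\|\Xi(Z') - \Xi(Z)\| \le \|(Z'Z'{}\T - ZZ\T)^\perp\| + \sqrt{2p}\, \|(Z' - Z)^\perp\|.
\end{align}

\textit{Step 1: moving to the sphere.} Write $\Pi |Z|^2 = 1 + 2c\T Z$. Then $c \to 0$ and $|Z - c|^2 = 1 + |c|^2 + \tr \Xi$. After replacing $Z$ by $(Z-c)/(1+|c|^2)^{1/2}$, we have $|Z|^2 - 1 = \tr \Xi$. Let $U = Z/|Z|$, taken to be any unit vector when $Z = 0$. Both $|U - Z|$ and $|UU\T - ZZ\T|$ are at most $|\tr \Xi|$. Hence the first two moments of $U$ tend to those of a design, and \eqref{eq:perturb} gives $\|\Xi(U) - \Xi(Z)\| = o(s)$. We may assume that $U_n$ converges in law to a design $U_\infty$.

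\textit{Step 2: correcting the moments.} Let $\mathcal{H}$ be the space of functions $q(x) = x\T Bx + \beta\T x$ on the unit sphere, with $B$ symmetric and traceless. A distribution on the sphere is a design exactly when it annihilates $\mathcal{H}$. With $\nabla$ denoting the spherical gradient, put $\Phi_q(x) = \{x + \nabla q(x)\}/|x + \nabla q(x)|$ and define $F_n : \mathcal{H} \to \mathcal{H}^*$ by
\begin{align*}
F_n(q)(h) = E[\{1 + q(U_n)\}\, h\{\Phi_q(U_n)\}].
\end{align*}
Then $F_n \to F_\infty$ in $C^1$ near the origin, $F_\infty(0) = 0$, and the derivative of $F_\infty$ at the origin is the bilinear form $E\{(qh + \nabla q\T \nabla h)(U_\infty)\}$.

This form is positive definite. Indeed, suppose that $q$ and $\nabla q$ vanish on the support of $U_\infty$. At each support point $x$ there is a scalar $\eta_x$ with $2Bx + \beta = 2\eta_x x$, and $q(x) = 0$ then gives $\beta\T x = -2\eta_x$. For two support points, $y\T Bx = x\T By$ yields $(\eta_x - \eta_y)(1 - x\T y) = 0$. So $\eta_x$ is a constant $\eta$. The support spans $\mathbb{R}^p$ affinely, which forces $B = \eta I_p$ and $\beta = 0$. As $B$ is traceless, $q = 0$.

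By the inverse function theorem there are $q_n \to 0$ with $F_n(q_n) = 0$. Let $V = \Phi_{q_n}(U)$. The functions $\Phi_{q_n}(x) - x$ and $\Phi_{q_n}(x)\Phi_{q_n}(x)\T - xx\T$ have extensions to $\mathbb{R}^p$ that tend to zero in $C^N$. Lemma \ref{lem:residual} and \eqref{eq:perturb}, with $U$ in place of $Z$, give $\|\Xi(V) - \Xi(U)\| = o(s)$.

\textit{Step 3: reweighting.} Under the probability measure with density proportional to $1 + q_n(U)$, the vector $V$ is a design. This density is uniformly $1 + o(1)$. The inner products of $\Xi(V)$ with $1, V_1, \ldots, V_p$, which were zero, thus become $o(s)$. So the residual under the new measure differs from $\Xi(V)$ by $o(s)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
For small $r$, a distribution $P$ in the ball is the law of $\exp_\mu(rX)$ for some $X \in \mathbb{B}$. Let $D_r(x,y) = r^{-2} d\{\exp_\mu(rx), \exp_\mu(ry)\}^2$. The squared distance is smooth near $(\mu,\mu)$, and its Taylor expansion in normal coordinates, see \cite{pennec}, reads
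\begin{align}\label{eq:taylor}
D_r(x,y) = |x-y|^2 + \frac{r^2}{3} Q(xx\T, yy\T) + \frac{r^3}{12} (\nabla_{x+y} Q)(xx\T, yy\T) + \mathcal{O}(r^4)
\end{align}
in $C^N$, where $\nabla$ is now the covariant derivative. We use Lemma \ref{lem:identity} with $D = D_r$. By \eqref{eq:product} and Lemma \ref{lem:residual}, uniformly over the well conditioned $X \in \mathbb{B}$,
\begin{align}\label{eq:tau}
\tau = -\frac{r^2}{6} E\{Q(\Xi)\} + \mathcal{O}(r^3 s^2).
\end{align}

For a fixed design, $m = 2 + \mathcal{O}(r^2)$, $E(D_r^2) = 4(p+1)/p + \mathcal{O}(r^2)$, $L = p\,x\T y$ and $b = x\T y + \mathcal{O}(r^2)$. Each of $\tau^2$, $v$ and $w$ is $\mathcal{O}(r^4)$, so \eqref{eq:identity} gives
\begin{align}\label{eq:design}
O(P) = \frac{p}{p+1} + \frac{2p}{(p+1)^2}\, \tau + \mathcal{O}(r^4).
\end{align}
Together with \eqref{eq:tau}, this proves the lower bound in \eqref{eq:main}.

Next take any $r_n \to 0$ and distributions $P_n$ in the corresponding balls with $\liminf O(P_n) \ge p/(p+1)$. Write $X_n = E(X_n) + \sigma_n Z_n$ with $Z_n$ standardized, so that $0 < \sigma_n \le 1$. The metric tensor in normal coordinates is $I_p + \mathcal{O}(r^2)$, so $D_r(x,y)/|x-y|^2 \to 1$ uniformly. Hence $O(P_n)$ differs by $o(1)$ from the Euclidean object shape of $Z_n$, and \eqref{eq:flat} shows that $\delta_1, \delta_2 \to 0$. In particular, $X_n$ is eventually well conditioned, and
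\begin{align*}
m = \sigma_n^2 \{2 + o(1)\}, \qquad E(D_{r_n}^2) = \sigma_n^4 \{4(p+1)/p + o(1)\}.
\end{align*}
Dropping the non-positive terms from \eqref{eq:identity} and using \eqref{eq:tau}, we get
\begin{align*}
O(P_n) - \frac{p}{p+1} \le \frac{p\, \sigma_n^2 r_n^2}{3(p+1)^2} \left( -E[Q\{\Xi(Z_n)\}] + o(1) \right).
\end{align*}
Along a subsequence, $Z_n$ converges in law to a design. As $E|Z_n|^4 \to 1$, all moments up to order four converge too, and hence so does $E[Q\{\Xi(Z_n)\}]$. Since $\sigma_n \le 1$ and $\Gamma \ge 0$, choosing $P_n$ within $r_n^3$ of the supremum proves the upper bound in \eqref{eq:main}. Part (i) follows because $O^*(\mu,r)$ is non-decreasing in $r$.

For part (ii), take a sequence as above with $O(P_n) \ge p/(p+1)$, and suppose that $s = \|\Xi(X_n)\| > 0$ along a subsequence. By \eqref{eq:identity}, $(p-1)v \le 4m\tau$. Hence $\tau \ge 0$ and, by \eqref{eq:tau}, $v = \mathcal{O}(r_n^2 s^2)$. By \eqref{eq:taylor}, $u(x)$ is the sum of $|x|^2$, an affine function and a term that is $\mathcal{O}(r_n^2)$ in $C^N$. Lemma \ref{lem:residual} thus gives
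\begin{align*}
\|\tr \Xi\| \le \|u^\perp\| + \mathcal{O}(r_n^2 s) \le v^{1/2} + \mathcal{O}(r_n^2 s) = o(s).
\end{align*}
This relation is unchanged by standardization, so Lemma \ref{lem:correct} shows that eventually $E\{Q(\Xi)\} \ge \gamma s^2/2$. Then \eqref{eq:tau} gives $\tau < 0$, a contradiction.

Hence, for small $r$, every $P$ with $O(P) \ge p/(p+1)$ has a well conditioned $X$ with $s = 0$. By Lemma \ref{lem:residual}, every smooth function is then affine on the support of $X$, which therefore consists of $p+1$ points. Also $\tau = 0$, and \eqref{eq:identity} forces $O(P) = p/(p+1)$ and $v = w = 0$. Since $1, f_1, \ldots, f_p$ is now a complete orthonormal basis, the equations $v = w = 0$ say that, on the support,
\begin{align*}
\frac{m - D_r(x,y)}{2} = b(x,y) = \frac{m}{2p} L(x,y) = \frac{m}{2p} \left\{ \frac{\mathbb{I}(x = y)}{\mathrm{pr}(X = x)} - 1 \right\}.
\end{align*}
Taking $x = y$ shows that the masses are equal, and taking $x \ne y$ shows that the distances are equal.

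Conversely, the uniform distribution on $p+1$ equidistant points has object shape $p/(p+1)$. Such points exist in every small ball by the implicit function theorem. Indeed, the map from $p+1$ points to their squared Euclidean distances is a submersion at a regular simplex in the interior of $\mathbb{B}$, and $D_r \to |x-y|^2$ in $C^1$.
\end{proof}

Call a non-zero matrix $A$ \textit{realizable} if some design has $\Xi = \psi A$ for a non-zero scalar random variable $\psi$. In that case $Q(A) \ge \gamma |A|^2$. Designs with $p+2$ atoms give examples. Up to scale, their support carries a unique non-zero signed measure $\nu$ that annihilates the affine functions. If $\psi$ is its density with respect to the law of $X$, then
\begin{align}\label{eq:nu}
\Xi = \frac{\psi}{\|\psi\|^2} \int xx\T d\nu, \qquad T(k) = \frac{1}{\|\psi\|^2} \iint k \, d\nu \, d\nu.
\end{align}

\begin{lemma}\label{lem:realize}
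A non-zero traceless symmetric matrix is realizable if its rank is at most three, or if its rank is four and its spectrum is symmetric about zero.
\end{lemma}

\begin{proof}
Realizability is preserved by orthogonal conjugation and by non-zero scalar multiples. It is also preserved by appending a zero row and column. Indeed, given a design $X$ in $\mathbb{R}^{p-1}$, take the point $e_p$ with probability $1/(p+1)$ and $((1 - p^{-2})^{1/2} X, -1/p)$ otherwise. This is a design in $\mathbb{R}^p$. An affine function on the base can be given any value at $e_p$, so the residual vanishes at $e_p$ and equals $(1 - p^{-2})\,\Xi(X) \oplus 0$ on the base. It thus suffices to treat $p = 2, 3, 4$. For $p = 2$, the uniform distribution on $\pm e_1, \pm e_2$ realizes $\diag(1,-1)$.

For $p = 3$, let $h_1 \in [-1/3, 0]$ and define $h_2 \in [-1/2,-1/3]$ by $(1+h_1)^{-1} + (1+h_2)^{-1} = 3$. For $j = 1,2$, put mass $1/\{6(1-h_j^2)\}$ at each of $\pm (1-h_j^2)^{1/2} e_j + h_j e_3$. Put the remaining mass, which is positive, at $e_3$. This is a design. The measure $\nu$ gives total mass $1/(1-h_1)$ to the first pair and $-1/(1-h_2)$ to the second, so by \eqref{eq:nu} the design realizes $\diag(1+h_1, -1-h_2, h_2-h_1)$. The ratio $\rho = (1+h_2)/(1+h_1)$ ranges over $[1/2,1]$, and every traceless symmetric matrix is conjugate to a multiple of $\diag(1,-\rho,\rho-1)$ for such a $\rho$.

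For $p = 4$, let $h \in [0,1]$ and define $a > 0$ by $4/(5+a^2) + 2/(5+h^2) = 1$. On a six-point space, let $\psi$ take the values $a, a, -a, -a, h, -h$, and give each point the probability $1/(5+\psi^2)$. Then $1$ and $\psi$ are orthonormal. Complete them to an orthonormal basis with $2X_1, \ldots, 2X_4$. At each point the squares of the basis functions sum to the inverse probability $5 + \psi^2$. Thus $|X| = 1$ and $X$ is a design, realizing $A = 4E(\psi XX\T)$.

This traceless matrix represents multiplication by $\psi$, compressed to the orthogonal complement of $1$ and $\psi$. Any non-zero centered function supported on a level set of $\psi$ is an eigenvector. So the spectrum of $A$ is $\pm a, \pm a'$ for some $a' \ge 0$, with $a' = 0$ when $h = 0$ and $a' = a = 1$ when $h = 1$. By continuity, $a'/a$ takes every value in $[0,1]$.
\end{proof}

Write $K_{ij} = R(e_i,e_j,e_j,e_i)$. Directly from the definition,
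\begin{align}\label{eq:diagonal}
Q(B) = \sum_{i \ne j} K_{ij} (B_{ij}^2 - B_{ii}B_{jj})
\end{align}
holds for all diagonal $B$. It holds for all symmetric $B$ when $R$ is diagonal, in the sense that $R(x,y,y,x) = \sum_{i<j} K_{ij}(x_iy_j - x_jy_i)^2$.

\begin{proof}[Proof of Theorem \ref{theo:compare}]
The residual of a design is traceless, so $\lambda \le \gamma$. Part (i) then follows from Lemma \ref{lem:realize}.

The proof of $\gamma \le K_{\mathbb{C}}$ parallels \citet[Proposition 4.1]{li}, where non-negative complex sectional curvature is derived from $\lambda \ge 0$. By Takagi's factorization, every complex two-plane has a Hermitian orthonormal basis $z, w$ with $z\T w = 0$. The real and imaginary parts of $z$ are then orthogonal to those of $w$. Let $A_1 = zw\T + wz\T$ and $A_2 = z\bar w\T + \bar w z\T$. Their real and imaginary parts are off-diagonal with respect to two orthogonal subspaces of dimension at most two, and so have symmetric spectrum and rank at most four. Lemma \ref{lem:realize} gives $Q(A_j,\bar A_j) \ge \gamma |A_j|^2 = 2\gamma$. With $K(z,w) = R(z,w,\bar w,\bar z)$, the first Bianchi identity gives
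\begin{align*}
Q(A_1,\bar A_1) = 4K(z,\bar w) - 2K(z,w), \qquad Q(A_2,\bar A_2) = 4K(z,w) - 2K(z,\bar w).
\end{align*}
Hence $6K(z,w) = Q(A_1,\bar A_1) + 2Q(A_2,\bar A_2) \ge 6\gamma$.

For part (ii), fix a small $c > 0$, and let $a = (1, -1-(p-2)c, c, \ldots, c)$ and $A = \diag(a)$. Let $y_i$ be the projection of $e_i$ onto the hyperplane orthogonal to $a$, and take the diagonal curvature tensor with $K_{ij} = |y_i - y_j|^2 > 0$ for $i \ne j$. For traceless $B$, \eqref{eq:diagonal} becomes
\begin{align*}
Q(B) = \sum_{i \ne j} K_{ij} B_{ij}^2 + 2 \Big| \sum_i B_{ii} y_i \Big|^2.
\end{align*}
This is non-negative and vanishes only on the multiples of $A$, so $\lambda = 0$.

Suppose that also $\gamma = 0$. Then there is a sequence of designs with $s > 0$ and $\|\Xi - \psi A\| = o(s)$, where $\psi = \tr(\Xi A)/|A|^2$ is orthogonal to the affine functions and $\|\psi\| \le 1$. With $S_{jkl} = pE(X_jX_kX_l) \in [-p,p]$, we have
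\begin{align}\label{eq:regression}
X_jX_k = \frac{\mathbb{I}(j=k)}{p} + \sum_l S_{jkl} X_l + \Xi_{jk}.
\end{align}
Multiplying by $\psi X_i$ and writing $\beta_i = E(\psi^2 X_i)/\|\psi\|^2 \in [-1,1]$ gives
\begin{align*}
E(\psi X_iX_jX_k)/\|\psi\|^2 = a_i S_{ijk} + \mathbb{I}(j=k)\, a_j \beta_i + o(1).
\end{align*}
Pass to a subsequence along which $\beta$ and all moments converge. The left-hand side is symmetric in $i,j,k$, so in the limit, for distinct indices,
\begin{align*}
(a_j - a_i) S_{ijj} = a_j \beta_i, \qquad (a_i - a_j) S_{ijk} = 0.
\end{align*}
As $p \ge 4$, every $i \ge 3$ has a partner $j \ne i$ with $a_j = a_i = c$. Hence $\beta_i = 0$, and then $S_{i11} = 0$, for $i \ge 3$. Moreover, $S_{133}$ and $S_{233}$ are $\mathcal{O}(c)$, and $S_{13k} = 0$ for $k \ne 1,3$. We now use \eqref{eq:regression} to evaluate the limit of the same moment in two ways,
\begin{align*}
E\{(X_1X_3)^2\} &= \frac{1}{p} \sum_l S_{13l}^2 + E(\Xi_{13}^2) = \mathcal{O}(c^2), \\
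E(X_1^2 \cdot X_3^2) &= \frac{1}{p^2} + \frac{1}{p} \sum_l S_{11l} S_{33l} + E(\Xi_{11}\Xi_{33}) = \frac{1}{p^2} + \mathcal{O}(c).
\end{align*}
The implied constants depend only on $p$, so this is a contradiction for small $c$. Thus $\gamma > 0$. Subtracting the tensor of constant curvature $\gamma/2$ lowers both $\lambda$ and $\gamma$ by $\gamma/2$. This finishes the proof, since every algebraic curvature tensor occurs at a point of some manifold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:constant}]
Here $Q(A) = K|A|^2$ for traceless $A$, so $\gamma = K$. The case $K > 0$ follows from Theorem \ref{theo:main}(ii) and the case $K = 0$ from \eqref{eq:flat}. Every design has $E|\Xi|^2 \le E|XX\T - I_p/p|^2 = 1 - 1/p$, with equality for the uniform distribution on the sphere. Hence $\Gamma = (1-1/p)|K|$ when $K < 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:kendall}]
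With $J$ the complex structure, $R(x,y,y,x) = |x|^2|y|^2 - (x\T y)^2 + 3(y\T Jx)^2$. Writing $A_\pm = (A \pm JAJ\T)/2$, we obtain, as in \cite{bk},
\begin{align*}
Q(A) = -2|A_+|^2 + 4|A_-|^2
\end{align*}
for traceless $A$. Thus $\gamma \ge -2$ and every design satisfies
\begin{align*}
-E\{Q(\Xi)\} \le 2E|\Xi_+|^2 \le 2E|(XX\T)_+ - I_p/p|^2 = 1 - 2/p.
\end{align*}
Now identify $\mathbb{R}^p$ with $\mathbb{C}^{p/2}$ and take the design $X = \omega e_I$, where $\omega$ is a uniform cube root of unity and $I$ is an independent uniform index. The entries of $(XX\T)_-$ are real linear functions of the products $z_jz_l$ of the complex coordinates of $X$. Since $z_jz_l = \mathbb{I}(j=l)\bar z_j$, we have $\Xi_- = 0$. The matrix $(XX\T)_+$ depends only on $I$, and $E(X \mid I) = 0$, so $\Xi_+ = (XX\T)_+ - I_p/p$. Both inequalities above are then equalities, giving $\Gamma = 1 - 2/p$ and $\gamma = -2$.
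\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:special}]
Suppose that $\gamma(\mu) \ge 0$. By Theorem \ref{theo:compare}, the sectional curvatures at $\mu$ are non-negative. Let $e_1, e_2, e_3$ be orthonormal with $K_{12} = K_{23} = 0$. Lemma \ref{lem:realize} and \eqref{eq:diagonal}, applied to $\diag(1,-2,1,0,\ldots,0)$, give $-2K_{13} \ge 0$. Hence
\begin{align}\label{eq:three}
K_{12} = K_{23} = 0 \quad \mbox{implies} \quad K_{13} = 0.
\end{align}

In case (i), take $e_1, e_3$ tangent to one factor and $e_2$ tangent to the other. By \eqref{eq:three}, both factors have zero curvature at $\mu$, contradicting $R \ne 0$.

In case (ii), let $A = \diag(1,1,-1,-1,0,\ldots,0)$ in a unitary frame $e, Je, e', Je', \ldots$. Lemma \ref{lem:realize} gives $Q(A) \ge 0$. Averaging over the unitary frames replaces $R$ by the multiple of the curvature tensor of complex projective space with the same scalar curvature. For that space $Q(A) = -8$ by the previous proof. Hence $\mathrm{Scal} \le 0$, and again $R = 0$.

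In case (iii) we use the standard structure theory of symmetric spaces \citep{helgason}. By case (i) the space is irreducible, and by the sign of its curvature it is of compact type. If its rank is at least two, take a restricted root $\alpha$ on a maximal flat. Let $e_1, e_2$ be orthonormal in the flat with $\alpha(e_1) \ne 0 = \alpha(e_2)$, and let $e_3$ be a unit vector in the root space. Then $K_{12} = K_{23} = 0 < K_{13}$, contradicting \eqref{eq:three}. If its rank is one and its curvature is not constant, it contains locally a totally geodesic $\mathbb{CP}^2$ through $\mu$. The matrix $A$ of case (ii), placed on the tangent space of this submanifold, has $Q(A) < 0$, contradicting Lemma \ref{lem:realize}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:border}]
In an orthonormal frame with $e_3 = \partial_t$, the curvature tensor is diagonal, with $K_{13} = K_{23} = -f''/f = \kappa$ and $K_{12} = (1 - f'^2)/f^2 = 4\kappa$, where $\kappa = f^{-3/2}/4$. By \eqref{eq:diagonal}, for traceless $B$,
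\begin{align*}
Q(B) = 2\kappa \{ (B_{11} - B_{22})^2 + 4B_{12}^2 + B_{13}^2 + B_{23}^2 \}.
\end{align*}
So $\gamma = \lambda = 0$, and the tensor field $A = I_3 - 3e_3e_3\T$ satisfies $Q(B,A) = 0$ for all traceless $B$ at every point. Differentiating this identity gives $(\nabla_l Q)(B,A) = -Q(B, \nabla_l A)$. As $\nabla_3 e_3 = 0$ and $\nabla_l e_3 = (f'/f)e_l$ for $l = 1,2$, we get
\begin{align*}
(\nabla_3 Q)(B,A) = 0, \qquad (\nabla_l Q)(B,A) = 6\kappa (f'/f) B_{l3}, \quad l = 1,2.
\end{align*}

Fix $h \in (-1/3, 0)$. Spread the mass $\rho = 2/\{3(1-h^2)\}$ evenly over an equilateral triangle on the circle $x_3 = h$ of the unit sphere, and put the positive masses $(1 - \rho \mp \rho h)/2$ at $\pm e_3$. This is a design with five atoms. Its measure $\nu$ has mass $1/3$ at each vertex of the triangle and $-(1 \pm h)/2$ at $\pm e_3$. Hence $\int xx\T d\nu = (1-h^2)A/2$. The matrices $B^{(l)} = \int x_l\, xx\T d\nu$ are traceless, with $B^{(l)}_{l3} = h(1-h^2)/2$ for $l = 1,2$. By \eqref{eq:taylor} and \eqref{eq:nu}, the term of order $r^2$ in $\tau$ vanishes and
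\begin{align*}
\|\psi\|^2 \tau &= -\frac{r^3 (1-h^2)}{24} \sum_l (\nabla_l Q)(B^{(l)}, A) + \mathcal{O}(r^4) \\
&= -\frac{\kappa h (1-h^2)^2 f'}{4f}\, r^3 + \mathcal{O}(r^4).
\end{align*}
The coefficient of $r^3$ is positive, so \eqref{eq:design} gives $O(P) > 3/4$ for all small $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sphere}]
By Theorem \ref{theo:main}(i), the flat bound implies $\gamma \ge 0$. Assume that $\gamma \ge 0$ and that $\mathcal{X}$ is not flat. By Theorem \ref{theo:compare}, it has non-negative complex sectional curvature. By the de Rham decomposition and Theorem \ref{theo:special}(i), it is locally irreducible.

For $p = 2$ the claim follows from the Gauss--Bonnet theorem. For $p = 3$, a compact locally irreducible manifold of non-negative Ricci curvature is diffeomorphic to a spherical space form \citep{hamilton}.

For $p \ge 4$, non-negative complex sectional curvature is equivalent to $\mathcal{X} \times \mathbb{R}^2$ having non-negative isotropic curvature \citep{nw}. By \citet[Theorem 2]{bs}, a compact locally irreducible manifold with this property is diffeomorphic to a spherical space form, or its universal cover is K\"ahler and biholomorphic to $\mathbb{CP}^{p/2}$, or its universal cover is isometric to a compact symmetric space. Theorem \ref{theo:special} excludes the second alternative and allows only the round sphere in the third.

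Conversely, metrics of constant non-negative curvature obey the flat bound by Theorem \ref{theo:constant}.
\end{proof}

\end{document}
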